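# Optimal Split Gain Bounds for Quantized Training of Gradient Boosting Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Boosting Decision Trees (GBDT) can be trained with gradients of only a few bits. Shi et al. explained this by bounding the error that stochastic rounding causes in the gain of a split. Their bound decays like the inverse square root of the size of the smaller child. In this paper, we ask: *how accurate can split gains be with $B$-bit gradients?* We determine the answer up to an absolute constant. For a leaf with effective sample size $m$, and $J$ features of $K$ bins, the best worst-case root-mean-square relative error over all roundings is
$$\Theta\!\left(\frac{\sqrt{J\log(1+\min\{m/J,K\})}}{2^B\,m}\right).$$
It is attained by a dependent rounding with the same marginals as stochastic rounding. For large leaves, this improves the rate from $m^{-1/2}$ to $m^{-1}$. For ordinary stochastic rounding we prove the bound $O(2^{-B}m^{-1/2})$ for every split, however imbalanced, and show that no rounding which ignores the features does better. Both rates extend to adaptively grown trees and to non-constant hessians.

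## 1 Introduction

GBDT is a standard learning method for tabular data, and most of its training time goes into summing gradients. Shi et al. [11] showed that the gradients can be rounded to 2-bit or 3-bit integers with little loss of accuracy. Their main theorem [11, Theorem 5.3] says that either a leaf has little influence on the predictions, or stochastic rounding changes the gain of a given split by a bounded fraction of the best gain.

This guarantee leaves three problems open. First, it deteriorates for imbalanced splits, although the learner must compare all thresholds. Second, it treats the leaf as fixed, while the leaves of an actual tree depend on the rounded gradients. Third, it comes with no lower bound, so it does not tell whether another rounding could use the same bits better.

In this paper, we address all three. We first show that the gain error is governed by one quantity, the effective sample size $m$ of the leaf. For the unchanged algorithm of [11], this gives a bound that is smaller for all parameter values and does not involve the sizes of the children.

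We then propose *balanced rounding*, which correlates the rounding decisions so that their errors cancel along every feature. For fixed $J$ and $K$ its error is of order $1/m$. We prove a lower bound for all roundings, including biased ones, which matches it in the bitwidth, the sample size, the weak-learning parameters, the number of features and the number of bins simultaneously.

## 2 Related Work

Low precision has been used in GBDT in several ways. BitBoost [6] rounds gradients deterministically, and DimBoost [9] compresses histograms before communication. The closest work is that of Shi et al. [11], whose error measure, assumption and lower bound on the best gain we adopt. We know of no later improvement of their theorem. Ta and Vu [14] give nearly tight space bounds for finding splits in a stream, where the algorithm keeps an arbitrary sketch. In comparison, we keep one low-bit integer per sample. DiscQuant [5] applies discrepancy theory to the weights of neural networks.

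Our tools also come from discrepancy theory. The random walk in Section 4.1 is a variant of Bansal's sub-isotropic rounding [1], which builds on Bansal and Garg [2]. Lemmas B.1.1 and B.1.2 are versions of their results, reproved here in the form we need. Our rule for whole trees is the rule of Beck and Fiala [3], as used in [1]. The recent proof of the Beck–Fiala conjecture [8] controls single histogram bins, whereas a child is a union of many bins, and we do not use it.

The children of a leaf are prefixes and suffixes of $J$ orderings. Preserving block sums in such systems goes back to Bohus [4]. Spencer, Srinivasan and Tetali [13] bound their discrepancy on $n$ points by $O(\sqrt J\log n)$. Franks [7] notes that their proof gives $O(\sqrt{J\log n})$ in root mean square, and proves the lower bound $\Omega(\sqrt{\log n})$ for six orderings. Optimal gain bounds need more: the error of each prefix must scale with that prefix's own size. We obtain this with quadratically spaced blocks. Our lower bound uses the three orderings of Newman and Nikolov [10], the martingale of Franks [7], and the classical Hadamard construction [12]. We combine them to be tight in $J$ and $K$ jointly, and we transfer the result from sums to gains.

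## 3 Preliminaries of Quantized GBDT

There are $N$ samples and $J$ features, each with at most $K\ge2$ ordered bins. We identify a leaf $s$ with its set of $n_s$ samples. A split $\sigma:s\to s_1,s_2$ thresholds one feature and has two nonempty children. For a vector $v$, write $v(A)=\sum_{i\in A}v_i$. With gradients $g_i$ and constant hessian $h>0$, the learner maximizes
$$\mathcal G_\sigma=\frac{g(s_1)^2}{2hn_{s_1}}+\frac{g(s_2)^2}{2hn_{s_2}},$$
and $\mathcal G_s^*$ denotes the maximum. With leaf-value refitting, a final leaf $A$ predicts $-g(A)/(h|A|)$.

For $B\ge2$ bits, let
$$M=\max_{i\in[N]}|g_i|,\qquad q=2^{B-1}-1,\qquad \delta_g=M/q,\qquad x_i=g_i/\delta_g.$$
A *rounding* is any randomized map from the data to integers $\widetilde g_i\in[-q,q]$. It is *feature-blind* if its law depends only on the gradients. An example is stochastic rounding (SR), which independently picks $\widetilde g_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ with mean $x_i$. Let $\widetilde{\mathcal G}_\sigma$ be the gain computed from $\delta_g\widetilde g$, and put
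$$e=\widetilde g-x,\qquad \mathrm{Err}(\sigma)=|\widetilde{\mathcal G}_\sigma-\mathcal G_\sigma|/\mathcal G_s^*.$$

## 4 Balanced Rounding of Gradients

We first describe a random walk that preserves chosen sums. Then we specify which sums to preserve.

### 4.1 Framework for Balanced Rounding

The walk starts at $y_i=x_i-\lfloor x_i\rfloor$. A sample is *alive* while $0<y_i<1$. We repeat Algorithm 1 until no sample is alive, and output $\widetilde g_i=\lfloor x_i\rfloor+y_i$.

> **Algorithm 1** One Step of Balanced Rounding
>
> **Input:** The vector $y$, a nonempty set $U$ of alive samples, and at most $|U|/2$ *protected* sets.
>
> 1. Let $W$ be the space of vectors supported on $U$ that sum to zero on every protected set.
> 2. Find a nonzero $\Sigma\succeq0$ with range in $W$ and $\Sigma\preceq2\,\mathrm{diag}(\Sigma)$. Write $\Sigma=\sum_k\lambda_ku_ku_k^\top$ with $\lambda_k>0$, $u_k\in W$ and $\|u_k\|_1=1$.
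> 3. Let $\tau_k^\pm$ be the largest $\tau\le1$ for which $y\pm\tau u_k$ lies in the unit cube.
> 4. Draw $k$ with probability proportional to $\lambda_k/(\tau_k^+\tau_k^-)$. Add $\tau_k^+u_k$ to $y$ with probability $\tau_k^-/(\tau_k^++\tau_k^-)$, and otherwise subtract $\tau_k^-u_k$.

Appendix B.1 shows that $\Sigma$ exists and that the walk terminates. Every step has mean zero, so each $\widetilde g_i$ has exactly the same distribution as under SR.

### 4.2 Protection Strategies

**Leaf-wise balanced rounding (BR)** rounds the samples of a given leaf in phases.

- *First phase.* While at least $2JK$ samples are alive, let $U$ be any $2JK$ of them and protect all histogram bins.
- *Middle phases.* If $a\ge8J$ samples are alive, put $R=\lfloor a/(8J)\rfloor$. Sort these samples by each feature, breaking ties arbitrarily. In each order, protect the first $\lceil ak^2/R^2\rceil$ samples and the last $\lceil ak^2/R^2\rceil$ samples, for $k=1,\dots,R$. Walk until at most $a/2$ samples are alive, then start the next phase.
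- *Last phase.* If fewer than $8J$ samples are alive at the start of a phase, finish with nothing protected.

After the first phase, $U$ is the set of all alive samples. A middle phase protects at most $2JR\le a/4\le|U|/2$ sets, as required. BR takes $O(n_sJK)$ steps in expectation, each with a semidefinite program of dimension at most $2JK$.

**Tree-wise balanced rounding (TBR)** rounds all $N$ samples once, before a tree of depth at most $D\le J$ is grown. Let $\ell=1+\lceil\log_2K\rceil$, and pad each feature to $2^{\ell-1}$ bins. A *box* is specified by $D$ features and one dyadic interval of bins for each, possibly the full range. Every sample lies in $T=\binom JD\ell^D$ boxes. At each step, $U$ is the set of all alive samples, and we protect the boxes with at least $2T$ of them. There are at most $|U|/2$ such boxes.

## 5 Theoretical Analysis

We state and discuss the results for constant hessians here. The proofs, and the case of non-constant hessians, are in Appendix B.

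**Definition 5.1** (Effective Sample Size) For a leaf $s$ and parameters $\gamma_s,\epsilon>0$, let
$$m=\frac{4\gamma_s^2\epsilon^2n_s}{M^2},\qquad \Phi(t)=J\log_2\big(1+\min\{t/J,K\}\big).$$

The function $\Phi$ is nondecreasing and concave, with $\Phi(0)=0$. It satisfies $\Phi(t)\le t/\ln2$ for all $t$, and $\Phi(t)\ge t$ for $t\le J$. Our assumption is the weak-learnability assumption of [11].

**Assumption 5.2** Some split of $s$, with a value in $\{-1,1\}$ on each child, predicts $\mathrm{sign}(g_i)$ with error rate at most $\frac12-\gamma_s$ under the weights $|g_i|$.

**Theorem 5.3** Let $s$ be a leaf, fixed before rounding, that satisfies Assumption 5.2. Let $\epsilon>0$, $\delta\in(0,1)$ and $L=\ln(4/\delta)$. Then at least one of the following holds.

1. However $s$ is split further, the refitted predictions on $s$ have mean absolute value at most $\epsilon/h$.
2. Each split $\sigma$ of $s$ satisfies, with probability at least $1-\delta$,
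$$\mathrm{Err}(\sigma)\le4\rho+2\rho^2,\qquad
\rho=\begin{cases}\dfrac1q\sqrt{\dfrac{L}{2m}}&\text{for SR},\\[2mm] \dfrac{91\sqrt{L\,\Phi(m)}}{qm}&\text{for BR}.\end{cases}\tag{1}$$

Under the same hypotheses, Shi et al. prove conclusion 2 for SR with the bound
$$\frac{M\sqrt{2L}}{\gamma_s^2\epsilon\,2^{B-1}}\left(\frac1{\sqrt{n_{s_1}}}+\frac1{\sqrt{n_{s_2}}}\right)+\frac{M^2L}{\gamma_s^2\epsilon^2n_s4^{B-2}}.\tag{2}$$
Since $q\ge2^{B-2}$, our first term for SR is at most $2\gamma_s\sqrt{\min(n_{s_1},n_{s_2})/n_s}<1$ times theirs, and our second term is at most a quarter of theirs. Consider their example, with $n_s=10^7$, $\epsilon=M/10$, $\gamma_s=0.2$, $\delta=0.1$ and $B=3$. Bound (2) is about $0.15$ for an even split, and about $5.4$ if one child has $1000$ samples. Bound (1) is below $0.015$ for every split.

For BR, the bound is never worse than the SR bound by more than a constant factor. Once $m\ge JK$, it has order $\sqrt{J\log K}/(2^Bm)$ for fixed $\delta$. The next theorem shows that both rates are optimal.

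**Theorem 5.4** Let $B\ge2$, $J\ge8$, $K\ge5$, $0<\gamma_s\le1/4$ and $0<\epsilon\le M/4$, and let $n_s$ be such that $m\ge3$. Call a dataset of $n_s$ samples with these parameters *admissible* if its root satisfies Assumption 5.2 and violates conclusion 1. Put $c=1/30000$.

1. There is an admissible dataset on which every rounding has a split with
$$\big(\mathbb E\,\mathrm{Err}(\sigma)^2\big)^{1/2}\ge c\,\frac{\sqrt{\Phi(m)}}{qm}.$$
2. For every feature-blind rounding, some admissible dataset has a split with $\big(\mathbb E\,\mathrm{Err}(\sigma)^2\big)^{1/2}\ge c/(q\sqrt m)$.

For $m\ge3$, the ratio $\rho/\sqrt L$ in (1) is bounded by a constant. Integrating (1) over $\delta$ therefore gives a root-mean-square error of $O(\rho/\sqrt L)$. So throughout the range of Theorem 5.4,
$$\inf_{\text{roundings}}\ \sup_{\text{admissible data}}\ \max_\sigma\ \big(\mathbb E\,\mathrm{Err}(\sigma)^2\big)^{1/2}=\Theta\!\left(\frac{\sqrt{J\log(1+\min\{m/J,K\})}}{2^B\,m}\right),\tag{3}$$
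with absolute constants. Over feature-blind roundings, the value is $\Theta(2^{-B}m^{-1/2})$. Thus SR is optimal among all roundings exactly when $m=O(J)$.

Our last theorem uses one rounding for a whole tree, as in the algorithm of [11]. It covers leaves that are chosen using the rounded gradients.

**Theorem 5.5** Let $1\le D\le J$, $\delta\in(0,1)$ and $L=\ln(2/\delta)+D\ln(2JK)$. Round all gradients once. With probability at least $1-\delta$, the following holds for every node $s$ of depth less than $D$ in every tree, every $\gamma_s$ satisfying Assumption 5.2, and every $\epsilon>0$. Either conclusion 1 holds, or all splits of $s$ satisfy $\mathrm{Err}(\sigma)\le4\rho+2\rho^2$, where
$$\rho=\frac1q\sqrt{\frac L{2m}}\ \ \text{for SR},\qquad \rho=\frac8{qm}\sqrt{L\min\Big\{m,\ 2\tbinom JD\ell^{3D}\Big\}}\ \ \text{for TBR}.$$

In the second case, the split maximizing $\widetilde{\mathcal G}$ has true gain at least $(1-8\rho-4\rho^2)\mathcal G_s^*$. Hence the guarantee applies to the split that the learner actually selects.

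## 6 Discussion and Future Work

We have determined the optimal accuracy of split gains computed from rounded gradients. The SR bounds apply to the existing algorithm unchanged. The bounds for balanced rounding describe what $B$ bits can represent, and we claim no speedup from them: the walk costs more than an exact histogram, and our constants are large. A cheap rounding with similar cancellation would be valuable, and Theorem 5.4 shows that it must use the features. The optimal dependence on $\delta$ in (1), and on $D$ in Theorem 5.5, remains open.

## References

[1] N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

[2] N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. *STOC*, 2017.

[3] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

[4] G. Bohus. On the discrepancy of 3 permutations. *Random Structures & Algorithms*, 1990.

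[5] J. Chee, A. Backurs, R. Heck, L. Zhang, J. Kulkarni, T. Rothvoss, and S. Gopi. DiscQuant: A quantization method for neural networks inspired by discrepancy theory. arXiv:2501.06417, 2025.

[6] L. Devos, W. Meert, and J. Davis. Fast gradient boosting decision trees with bit-level data structures. *ECML PKDD*, 2019.

[7] C. Franks. A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. arXiv:1811.01102, 2018.

[8] S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[9] J. Jiang, B. Cui, C. Zhang, and F. Fu. DimBoost: Boosting gradient boosting decision tree to higher dimensions. *SIGMOD*, 2018.

[10] A. Newman and A. Nikolov. A counterexample to Beck's conjecture on the discrepancy of three permutations. arXiv:1104.2922, 2011.

[11] Y. Shi, G. Ke, Z. Chen, S. Zheng, and T.-Y. Liu. Quantized training of gradient boosting decision trees. *NeurIPS*, 2022. arXiv:2207.09682.

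[12] J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 1985.

[13] J. Spencer, A. Srinivasan, and P. Tetali. The discrepancy of permutation families. Manuscript, 2001.

[14] H. Ta and H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394, 2026.

## A Summary of Appendix

Appendix B.1 analyzes the walk. Appendices B.2–B.4 prove Theorems 5.3–5.5, and Appendix B.5 treats non-constant hessians.

## B Theoretical Analysis

We use the Chernoff bound in the following form. If $\mathbb E\exp(\theta X)\le\exp(v\theta^2)$ for all real $\theta$, then
$$P(X^2>4vL)\le2\exp(-L).\tag{4}$$
For a split $\sigma$ and a vector $z$, write $Q_\sigma(z)=z(s_1)^2/n_{s_1}+z(s_2)^2/n_{s_2}$, and let $Q^*=\max_\sigma Q_\sigma(x)$. With constant hessians, $\mathrm{Err}(\sigma)=|Q_\sigma(\widetilde g)-Q_\sigma(x)|/Q^*$.

### B.1 Existence and Concentration of the Walk

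**Lemma B.1.1** (after [1, 2]) The matrix $\Sigma$ in Algorithm 1 exists. If $n$ samples are rounded and always $|U|\le b$, the expected number of steps is at most $n(b/4+2)$.

**Proof of Lemma B.1.1** Suppose that no $\Sigma$ exists. Apply the minimax theorem to $\langle Z,\Sigma-2\,\mathrm{diag}\,\Sigma\rangle$, where $Z$ and $\Sigma$ are positive semidefinite matrices on $\mathbb R^U$ of trace one and $\Sigma$ has range in $W$. It gives a $Z\succeq0$ such that $Z-2\,\mathrm{diag}\,Z$ is positive definite on $W$.

Delete the zero rows and columns of $Z$, and rescale it to a matrix $Z'\succeq0$ with unit diagonal. Then $Z-2\,\mathrm{diag}\,Z$ has as many positive eigenvalues as $Z'-2I$. There are fewer than $|U|/2$ of these, since $\mathrm{tr}\,Z'\le|U|$. This contradicts $\dim W\ge|U|/2$.

For termination, consider $\Psi=b\sum_iy_i(1-y_i)+2\,\#\{\text{alive samples}\}$. Given $k$, the step has mean zero, so neither term increases in expectation. If $\tau_k^+=\tau_k^-=1$, the first term drops in expectation by $b\|u_k\|_2^2\ge1$. Otherwise the shorter move has probability at least $1/2$ and makes a new coordinate integral. In both cases $\Psi$ drops by at least $1$ in expectation, and $0\le\Psi\le n(b/4+2)$. ∎

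**Lemma B.1.2** (after [1]) Let $y$ be the state at a stopping time, and let $y'$ be the state at a later stopping time. Let the set $S$ be determined by the history up to the first time. Conditionally on that history, for all real $\theta$,
$$\mathbb E\exp\big(\theta(y'(S)-y(S))\big)\le\exp(16\theta^2|S|).$$

**Proof of Lemma B.1.2** For $|\theta|>1/16$, this follows from $|y'(S)-y(S)|\le|S|$. Let $|\theta|\le1/16$. Given the past, a step $\Delta$ has mean zero, $\|\Delta\|_1\le1$, and covariance proportional to $\Sigma$. Hence
$$\mathbb E\langle w,\Delta\rangle^2\le2\sum_iw_i^2\,\mathbb E\Delta_i^2\quad\text{for every }w.\tag{5}$$

Consider $\Gamma=\sum_{i\in S}\big(\theta y_i+16\theta^2y_i(1-y_i)\big)$ along the walk. One step changes it by $X-Y$, where
$$X=\sum_{i\in S}\big(\theta+16\theta^2(1-2y_i)\big)\Delta_i,\qquad Y=16\theta^2\sum_{i\in S}\Delta_i^2.$$
The coefficients in $X$ are at most $2|\theta|$ in absolute value. So $|X|\le1/8$, and (5) gives $\mathbb EX^2\le\mathbb EY/2$. Also $0\le Y\le1/16$, so $(X-Y)^2\le X^2+Y/2$. Using $\exp(u)\le1+u+u^2$ for $|u|\le1$,
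$$\mathbb E\exp(X-Y)\le1-\mathbb EY+\mathbb EX^2+\mathbb EY/2\le1.$$
Thus $\exp(\Gamma)$ is a bounded supermartingale. Optional stopping and $0\le y_i(1-y_i)\le1/4$ bound the expectation in the lemma by $\exp(4\theta^2|S|)$. ∎

**Lemma B.1.3** Under BR, every child $A$ of a split of $s$ satisfies $\mathbb E\exp(\theta e(A))\le\exp\big(2048\,\theta^2\Phi(|A|)\big)$ for all real $\theta$.

**Proof of Lemma B.1.3** Let $t=|A|$. If $t\le J$, apply Lemma B.1.2 to the whole walk and use $t\le\Phi(t)$. So assume $t>J$, and put $r=\min\{t/J,K\}\ge1$.

For each phase we find a set $S$, known at its start, such that $y(A)$ and $y(S)$ change equally during the phase. In the first phase take $S=\emptyset$, since $A$ is a union of protected bins. In the last phase take the alive part of $A$, so that $|S|<8J$.

Consider a middle phase that starts with $a$ alive samples, of which $t'\le\min(t,a)$ lie in $A$. These form an initial or final segment of one of the sorted orders. Put $\kappa=R\sqrt{t'/a}$ and $k=\lfloor\kappa\rfloor$. The segment contains a protected segment of length $\lceil ak^2/R^2\rceil$, taken to be empty if $k=0$. Let $S$ be the remainder. Since $R\ge a/(16J)$,
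$$|S|\le\frac a{R^2}(\kappa^2-k^2)\le\frac{2a\kappa}{R^2}\le32J\sqrt{t'/a}\le32J\min\{1,\sqrt{t/a}\}.$$

The values of $a$ lie in $[8J,2JK]$ and at least halve from one phase to the next. So at most $\log_2r$ middle phases have $a\le t$. Over the others, $\sqrt{t/a}$ sums to at most $\sum_{j\ge0}2^{-j/2}<3.5$. On every run of the walk, therefore,
$$\sum_{\text{phases}}|S|\le32J(\log_2r+4)\le128J\log_2(1+r)=128\,\Phi(t),\tag{6}$$
where we used $(1+r)^4\ge16r$. Applying Lemma B.1.2 to the phases in turn gives
$$\mathbb E\exp\Big(\theta e(A)-16\theta^2\sum_{\text{phases}}|S|\Big)\le1.$$
Together with (6), this proves the lemma. ∎

### B.2 Proof of Theorem 5.3

The following deterministic lemma shows that children of size about $m$ are the worst case.

**Lemma B.2.1** Suppose that Assumption 5.2 holds and $\sum_{i\in s}|g_i|>\epsilon n_s$. Let $V>0$ be nondecreasing on $(0,\infty)$, with $V(t)/t$ nonincreasing. If $e(A)^2\le V(|A|)$ for both children of $\sigma$, then $\mathrm{Err}(\sigma)\le4\rho+2\rho^2$ with $\rho=\sqrt{V(m)}/(qm)$.

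**Proof of Lemma B.2.1** A stump with predictions $c_i\in\{-1,1\}$ has weighted error rate
$$\frac12-\frac{\sum_{i\in s}c_ig_i}{2\sum_{i\in s}|g_i|}.\tag{7}$$
So the split $s\to s_L,s_R$ of Assumption 5.2 has $|g(s_L)|+|g(s_R)|\ge2\gamma_s\epsilon n_s$. As in [11], Cauchy–Schwarz gives $Q^*\ge4\gamma_s^2\epsilon^2n_s/\delta_g^2=q^2m$. Put $m^*=Q^*/q^2\ge m$.

Let $A$ be a child of $\sigma$ of size $t$. If $t\le m^*$, then $|\widetilde g(A)+x(A)|\le2qt$ gives
$$\frac{|\widetilde g(A)^2-x(A)^2|}{t}\le2q|e(A)|\le2q\sqrt{V(m^*)}.$$
If $t>m^*$, we use $x(A)^2\le tQ^*=q^2m^*t$ and $e(A)^2\le tV(m^*)/m^*$ to get
$$\frac{|\widetilde g(A)^2-x(A)^2|}{t}\le\frac{2|x(A)e(A)|+e(A)^2}{t}\le2q\sqrt{V(m^*)}+\frac{V(m^*)}{m^*}.$$
Sum over both children and divide by $q^2m^*$. This gives the claim with $m^*$ in place of $m$, which suffices because $\sqrt{V(t)}/t$ is nonincreasing. ∎

**Proof of Theorem 5.3** Suppose that $\sum_{i\in s}|g_i|\le\epsilon n_s$. For any partition of $s$ into final leaves $A$, the mean absolute prediction is $\sum_A|g(A)|/(hn_s)\le\epsilon/h$. This is conclusion 1.

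Otherwise, set
$$V(t)=Lt/2\ \ \text{for SR},\qquad V(t)=91^2L\,\Phi(t)\ \ \text{for BR}.\tag{8}$$
Both functions meet the conditions of Lemma B.2.1. We apply (4) to $X=e(A)$. For SR, Hoeffding's lemma gives $v=|A|/8$. For BR, Lemma B.1.3 gives $v=2048\,\Phi(|A|)$, and $4\cdot2048\le91^2$. So each child violates $e(A)^2\le V(|A|)$ with probability at most $\delta/2$. Lemma B.2.1 now gives conclusion 2. ∎

### B.3 Proof of Theorem 5.4

Write $n=n_s$ and $\gamma=\gamma_s$. The hypotheses give $3\le m\le n/64$. We specify the gradients directly, since any vector is a gradient of the squared loss for suitable labels.

**Parameters.** Let $p=2^r-1$ be the largest number of this form with $3p+5\le J$ and $3p\le m$. Let $d$ be the largest integer with $3^d+2\le K$ and $p3^d\le m$. Then $r,d\ge1$. We claim that
$$\Phi(m)\le56\,pd.\tag{9}$$
By maximality of $p$, either $m<9p$ or $J<14p$. In the first case, $\Phi(m)\le m/\ln2<13p$. In the second case, maximality of $d$ and $p\le J$ give $1+\min\{m/J,K\}\le3^{d+1}+2\le16^d$. So (9) holds in both cases.

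**Samples.** Put $n_0=p3^d\le m$. The dataset consists of five groups.

- The *core* has one sample for each $(\beta,v)\in\mathbb Z_3^d\times(\mathbb F_2^r\setminus\{0\})$, with $x_{\beta,v}=q-\xi_\beta/2$. Here $\xi_\beta\in\{0,1\}$ is the parity of the number of zero digits of $\beta$.
- The *anchor* $P$ has $3n_0$ samples with $x_i=q$.
- The *mirror* has $4n_0$ samples, whose gradients are the negatives of those in the core and the anchor.
- The *filler* has $n_1=4\lfloor(n-8n_0)/4\rfloor$ samples, divided equally among four types $(\chi,\psi)\in\{-1,1\}^2$. Their gradients are $g_i=2\epsilon\chi(\psi+4\gamma)$.
- The at most three remaining samples have gradient zero.

Then $\max_i|g_i|=M$, the gradients sum to zero, and $n_1\ge n-9m>n/2$.

**Features.** Two binary features record $\chi$ and $\psi$, and both equal $1$ outside the filler. For $j\in\mathbb Z_3$, let $\prec_j$ order the strings $\beta$ lexicographically by $\beta+(j,\dots,j)$, with digits in $\{0,1,2\}$. For each $(j,w)\in\mathbb Z_3\times\mathbb F_2^r$, add a feature with $3^d+2$ bins:

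- The first bin is $P$.
- The next $3^d$ bins are the sets $\{(\beta,v):\langle v,w\rangle=0\}$, one for each $\beta$, in the order $\prec_j$.
- The last bin holds all other samples.

This uses $3p+5\le J$ features. Any remaining features are constant.

**Admissibility.** The filler contributes $2\epsilon n_1$ to $\sum_i|g_i|$. The other samples contribute at most $8mM\le\epsilon n/2<\epsilon n_1$, and their gradients sum to zero. Since $\sum_i\chi_ig_i=8\gamma\epsilon n_1$, formula (7) shows that the stump $\chi$ satisfies Assumption 5.2. The four cells $A$ of $(\chi,\psi)$ have $\sum_A|g(A)|=2\epsilon n_1>\epsilon n$, so conclusion 1 fails.

**The best gain.** If a vector $z$ has mean $\mu$, and $A$ is a child of $\sigma$ of size $t$, then
$$Q_\sigma(z)=n\mu^2+\frac{n}{t(n-t)}\big(z(A)-t\mu\big)^2.\tag{10}$$
The split on $\psi$ has $Q_\sigma(x)=0$. The split on $\chi$ has gradient sums $\pm4\gamma\epsilon n_1$ and children of size at least $n_1/2$, so $Q_\sigma(x)\le16q^2m$. Every other split has a left child of size $t\le4m\le n/2$, so (10) gives $Q_\sigma(x)\le2q^2t\le8q^2m$. Hence
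$$Q^*\le16q^2m.\tag{11}$$

**From gains to sums.** Fix any integer vector $\widetilde g\in[-q,q]^n$, with mean $\mu$. Put $z_i=\widetilde g_i-\mu$ and $E_\sigma=|Q_\sigma(\widetilde g)-Q_\sigma(x)|$. Negating $\widetilde g$ changes no $E_\sigma$, so we may assume $z(P)\ge0$. Let $e'=z-x$.

Let $A$ be the left child of a split $\sigma$ on a feature $(j,w)$. It consists of $P$ and part of the core. Thus $|A|\le4n_0$, $x(A)\ge3qn_0$ and $z(A)\ge-2qn_0$. By (10), the split on $\psi$ has $E_\psi\ge n\mu^2$. Using (10) again,
$$E_\sigma+E_\psi\ge\frac{|z(A)^2-x(A)^2|}{|A|}\ge\frac q4|e'(A)|.\tag{12}$$

**The sums are large on average.** Draw $w\in\mathbb F_2^r$ and $\alpha\in\mathbb Z_3^d$ uniformly and independently. For each $j$, consider the two thresholds of feature $(j,w)$ immediately before and after the bin of $\alpha$. Let $F$ be the sum of $e'(A)$ over the resulting six left children.

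We count how often each bin occurs in $F$. The anchor occurs six times, and the bin of $\alpha$ three times. Suppose that $\beta$ first differs from $\alpha$ at digit $k$. Then $\beta\prec_j\alpha$ for two values of $j$ if $\beta_k=\alpha_k-1$, and for one value if $\beta_k=\alpha_k+1$. So its bin occurs four times or twice, respectively.

Let $I_k^\pm$ be the set of strings that begin with $(\alpha_1,\dots,\alpha_{k-1},\alpha_k\pm1)$, and define
$$\Delta_k(v)=\sum_{\beta\in I_k^-}e'_{\beta,v}-\sum_{\beta\in I_k^+}e'_{\beta,v},\qquad Y_k=\sum_{v\ne0}\mathbf 1\{\langle v,w\rangle=0\}\,\Delta_k(v).$$
The count gives $F=C_w+\sum_{k=1}^dY_k$, where $C_w$ does not depend on $\alpha$. For fixed $w$, the variable $Y_k$ depends only on $\alpha_1,\dots,\alpha_k$ and averages to zero over $\alpha_k$. Therefore $\mathbb EF^2\ge\sum_k\mathbb EY_k^2$.

Suppose that $\alpha_k\ne0$, which has probability $2/3$. Then exactly one of $\alpha_k\pm1$ is zero. Pair the strings of $I_k^-$ and $I_k^+$ that have the same suffix. In each pair the values of $\xi$ differ by $\pm1$, and the number $3^{d-k}$ of pairs is odd. The terms $\mu$ and $q$ cancel in $\Delta_k(v)$, and $\widetilde g$ is integral. Hence $\Delta_k(v)\in\mathbb Z+\frac12$ for every $v$.

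The indicators $\mathbf 1\{\langle v,w\rangle=0\}$ for $v\ne0$ are pairwise independent, each with variance $1/4$. For such $\alpha$, we get $\mathbb E_wY_k^2\ge\frac14\sum_v\Delta_k(v)^2\ge p/16$. So $\mathbb EF^2\ge pd/24$. If $A$ is drawn uniformly from the six children, Cauchy–Schwarz gives
$$\mathbb E\,e'(A)^2\ge\frac{\mathbb EF^2}{36}\ge\frac{pd}{900}.\tag{13}$$

**Conclusion.** Inequalities (12) and (13) hold for every output $\widetilde g$, and the distribution of $A$ does not depend on $\widetilde g$. Take $L^2$ norms in (12) over both $A$ and the rounding. The triangle inequality gives
$$2\max_\sigma\big(\mathbb EE_\sigma^2\big)^{1/2}\ge\frac{q\sqrt{pd}}{120}.$$
By (11) and (9), some split has
$$\big(\mathbb E\,\mathrm{Err}(\sigma)^2\big)^{1/2}\ge\frac{\sqrt{pd}}{3840\,qm}\ge\frac{\sqrt{\Phi(m)}}{30000\,qm}.$$
This proves part 1.

For part 2, apply part 1 with $J'\ge\max\{8,m\}$ features, so that $\Phi(m)\ge m$. Keep only $\chi$, $\psi$ and the feature of the split just found, and pad to $J$ features with constants. The dataset remains admissible, and $Q^*$ does not increase. The law of a feature-blind rounding is unchanged, so the error of that split does not decrease. ∎

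### B.4 Proof of Theorem 5.5

Call a set of samples a *cell* if it is defined by at most $D$ threshold conditions. There are at most $(2JK)^D$ cells, and they include every child of every node in the theorem.

Under TBR, the sum over a box $S$ is unchanged until the box has fewer than $2T$ alive samples. Apply Lemma B.1.2 from that time to those samples. This gives $\mathbb E\exp(\theta e(S))\le\exp(32T\theta^2)$.

A threshold condition is a disjoint union of at most $\ell$ dyadic intervals, and two dyadic intervals are nested or disjoint. So a nonempty cell $A$ is a disjoint union of boxes $S_1,\dots,S_\nu$ with $\nu\le\ell^D$. By convexity,
$$\mathbb E\exp(\theta e(A))\le\frac1\nu\sum_{j=1}^\nu\mathbb E\exp(\nu\theta e(S_j))\le\exp\Big(32\tbinom JD\ell^{3D}\theta^2\Big).$$
Lemma B.1.2 also bounds the left side by $\exp(16|A|\theta^2)$.

Set $V(t)=64L\min\{t,2\binom JD\ell^{3D}\}$ for TBR, and $V(t)=Lt/2$ for SR. By (4) and a union bound, with probability at least $1-\delta$ every cell has $e(A)^2\le V(|A|)$. On this event, consider any $s$, $\gamma_s$ and $\epsilon$ as in the theorem. If $\sum_{i\in s}|g_i|\le\epsilon n_s$, conclusion 1 holds. Otherwise Lemma B.2.1 applies to every split of $s$. ∎

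### B.5 Loss Functions with Non-constant Hessians

Now let $0\le h_i\le h_{\max}$, write $H_A=\sum_{i\in A}h_i$, and let $\mathcal G_\sigma=\sum_Ag(A)^2/(2H_A)$, summed over the two children. The hessians are rounded with step $\delta_h=h_{\max}/(2q)$, by a separate run of the method (SR or BR) used for the gradients. The estimate $\widetilde{\mathcal G}_\sigma$ uses both rounded vectors. Let $V$ be as in (8), with $L=\ln(8/\delta)$.

**Theorem B.5.1** Let $s$ be a fixed leaf satisfying Assumption 5.2, and let $\epsilon,\underline h>0$ and $\delta\in(0,1)$. Put
$$\kappa=\frac{h_{\max}}{\underline h},\qquad m=\frac{4\gamma_s^2\epsilon^2\underline hH_s}{M^2},\qquad\rho=\frac{\sqrt{V(m)}}{qm}.$$
Then at least one of the following holds.

1. However $s$ is split further, the refitted predictions on $s$ have hessian-weighted mean absolute value at most $\epsilon$.
2. Each split whose two children satisfy $H_A\ge\max\{\underline h|A|,\,2\delta_h\sqrt{V(|A|)}\}$ has $\mathrm{Err}(\sigma)\le14\kappa^2(\rho+\rho^2)$ with probability at least $1-\delta$.

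Unlike [11, Theorem B.3.1], this bound has no factor measuring the imbalance of the split. For BR it again has order $1/m$.

**Proof of Theorem B.5.1** The weighted mean in conclusion 1 is at most $\sum_{i\in s}|g_i|/H_s$, so we may assume that this ratio exceeds $\epsilon$. Then (7) and Cauchy–Schwarz give $2\mathcal G_s^*\ge4\gamma_s^2\epsilon^2H_s$. Thus $m^*=2\underline h\mathcal G_s^*/M^2\ge m$.

For a child $A$ of size $t$, let $E$ and $F$ be the errors in $g(A)$ and $H_A$, and put $\eta=\max\{|E|/\delta_g,|F|/\delta_h\}$. Always $\eta\le t$. By (4), with probability at least $1-\delta$ both children have $\eta^2\le V(t)$. On this event, $H_A+F\ge H_A/2\ge\underline ht/2$. With $w=g(A)/H_A$,
$$\frac{(g(A)+E)^2}{H_A+F}-\frac{g(A)^2}{H_A}=2wE-w^2F+\frac{(E-wF)^2}{H_A+F}.\tag{14}$$

From $|g(A)|\le Mt$ and $w^2H_A\le2\mathcal G_s^*$, we get $|w|\le(M/\underline h)\min\{1,\sqrt{m^*/t}\}$. In particular, $|E-wF|\le3\kappa M\eta/(2q)$. Considering $t\le m^*$ and $t>m^*$ separately also gives
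$$|w|\eta\le\frac M{\underline h}\sqrt{V(m^*)},\qquad\frac{\eta^2}t\le\sqrt{V(m^*)}+\frac{V(m^*)}{m^*}.$$
Divide (14) by $2\mathcal G_s^*=M^2m^*/\underline h$. The three terms on the right are then at most $2\rho$, $\kappa\rho/2$ and $\frac92\kappa^2(\rho+\rho^2)$ in absolute value. Since $\kappa\ge1$, their sum is at most $7\kappa^2(\rho+\rho^2)$. Adding the two children proves the theorem. ∎
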